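\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lpmc}{\text{LP}_\text{MC}}
\newcommand{\minecc}{\textsc{MinECC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\own}{\operatorname{own}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\cC}{\mathcal{C}}

\title{An Almost-Linear-Time Exact Algorithm for the Multiway Cut Relaxation in Node-Weighted Graphs and Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many clustering tasks amount to separating $k$ terminals by deleting nodes of a graph or edges of a hypergraph. The standard linear programming relaxation of this problem is half-integral, and its dual is the node-capacitated maximum multiflow problem. In the special case of edge-colored clustering, the relaxation reduces to one minimum cut. In general, the known exact algorithms take at least quadratic time on sparse graphs. We give a deterministic algorithm that solves the relaxation exactly in $m^{1+o(1)}$ time on graphs with $m$ edges, for polynomially bounded integer weights and any number of terminals.
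\end{abstract}

\section{Introduction}
A common way to cluster labeled data is to create a terminal for each label and then delete a cheapest set of interactions that separates the terminals. For multiway interactions this is hypergraph multiway cut, which is equivalent to node-weighted multiway cut in graphs. Minimum edge-colored clustering (\minecc{}) is a special case~\cite{AVB,Veldt}. The main tool for these NP-hard problems is the linear programming (LP) relaxation of Garg, Vazirani and Yannakakis~\cite{GVY}, which we call $\lpmc$. It has a half-integral optimal solution, and this can be rounded to a $(2-2/k)$-approximation. Exact optimal solutions also identify nodes that are safe to keep, a property on which parameterized algorithms rely~\cite{CPPW,IYY}.

Han and Veldt~\cite{HV} recently showed that for \minecc{} this relaxation can be solved by one minimum cut in a sparse network, which takes almost-linear time for constant $k$. Their construction uses the fact that each hyperedge comes with the only label it can receive. We ask whether the relaxation can be solved equally fast on arbitrary instances, where labels are not known in advance.

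\textbf{Related work.}
The dual of $\lpmc$ packs paths between distinct terminals subject to node capacities. With edge capacities, this packing problem can be solved in the time of $O(\log k)$ maximum flows~\cite{IKN}. Node capacities have proved harder. Pap~\cite{Pap} showed that a half-integral optimal packing exists, and Babenko and Karzanov~\cite{BK} gave a combinatorial weakly polynomial algorithm. Hirai~\cite{Hirai} solved both $\lpmc$ and its dual with $O(m\log k)$ submodular flow computations. For unit weights, Iwata, Yamaguchi and Yoshida~\cite{IYY} obtained time $O(m\cdot\OPT)$ using augmenting paths. On sparse graphs, these methods and general LP solvers all have worst-case bounds that are at least quadratic.

Single-commodity flow can now be solved in almost-linear time~\cite{CKLPPS,det}, but this does not carry over to several commodities in general: high-accuracy two-commodity flow is as hard as linear programming~\cite{Itai,DKZ}. Fast multicommodity algorithms such as~\cite{CGS} have runtimes polynomial in the inverse of the relative error, so they do not yield fast exact algorithms.

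\textbf{Our contributions.}
We prove the following.

\begin{theorem}\label{thm:main}
For polynomially bounded integer weights and any number of terminals, an optimal half-integral solution of $\lpmc$ can be computed deterministically in $m^{1+o(1)}$ time. The algorithm also returns an implicitly represented multiflow whose value is within $1/m$ of the optimum.
\end{theorem}

The proof has three parts. We first construct a residual LP that captures an $\Omega(1/\log^2k)$ fraction of the remaining gap of any multiflow. It consists of ordinary flows tied together by inequalities, and these inequalities only need to hold up to a constant factor. We then solve such systems with the dynamic minimum-ratio cycle data structure of Chen et al.~\cite{CKLMP}. Finally, we build the LP while solving it, so that each node is owned by only $O(\log m)$ terminals over time. This removes a factor of $k$.

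Several ideas come from earlier work. Our residual network is a capacitated relative of the alternating paths in~\cite{IYY}, and its analysis uses threshold rounding in the style of~\cite{GVY,CM}. Axiotis et al.~\cite{AKMSV} used repeated approximation of a residual problem to minimize sums of submodular functions. Potential reduction by minimum-ratio cycles is the method of~\cite{CKLPPS}.

\section{Preliminaries}\label{sec:prelim}
The input is a connected graph $G=(V,E)$ with $n$ nodes and $m$ edges, a set $T$ of $k\ge2$ terminals, and node weights $c_v$. Each weight is a positive integer bounded by $m^{O(1)}$ or is $\infty$, and we call the node \emph{finite} or \emph{infinite} accordingly. Terminals are infinite. A \emph{$T$-path} is a simple path joining two distinct terminals, and we assume that each one contains a finite node. With $x(P)=\sum_{v\in P}x_v$, the relaxation is
\begin{equation}
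\begin{array}{lll}
\min & c(x)=\sum_{v\text{ finite}}c_vx_v\\
\text{s.t.} & x(P)\ge1 & \text{for every $T$-path }P\\
& x\ge0,\quad x_v=0 & \text{for every infinite node } v.
\end{array}\tag{$\lpmc$}
\end{equation}
Its value is denoted $\OPT$. Some optimal solution has all entries in $\{0,\frac12,1\}$~\cite{GVY}.

A \emph{multiflow} $f$ gives weights $f_P\ge0$ to $T$-paths so that every finite node has nonnegative \emph{slack} $\rho_v=c_v-\sum_{P\ni v}f_P$. Its value is $|f|=\sum_Pf_P$, and $\gap(f)=\OPT-|f|$. Every feasible $x$ satisfies
\begin{equation}\label{eq:gap}
c(x)-|f|=\sum_{v\text{ finite}}\rho_vx_v+\sum_Pf_P\,(x(P)-1)\ \ge 0.
\end{equation}

\textbf{Normalization.}
We subdivide each edge with an infinite node, so that \emph{every edge has an infinite end}. We then multiply all finite weights by $m^{17}$, so that $\OPT$ is a multiple of $m^{17}/2$. Let $W=m^{O(1)}$ be the sum of the resulting finite weights. We assume that $m$ exceeds a sufficiently large constant.

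The \emph{split digraph} $D$ has an arc $v^-v^+$ for each node $v$, and arcs $u^+v^-$ and $v^+u^-$ for each edge $uv$. A walk from a terminal $s$ to a node $v$ in $G$ is identified with the corresponding walk from $s^+$ to $v^+$ in $D$. Flows and circulations are nonnegative unless called \emph{signed}. For a vector $g$ on arcs, $\ex(g)(w)$ is inflow minus outflow at $w$.

\textbf{Classes of terminals.}
Number the terminals in binary. A \emph{class} is a set of the form $\{s\in T:\text{bit $i$ of $s$ is $a$, or bit $j$ of $s$ is $b$}\}$. The family $\cC$ of classes has size $h=O(\log^2k)$ and satisfies
\begin{equation}\label{eq:sep}
\text{for all } s,a\in T\setminus\{t\},\text{ some }C\in\cC\text{ contains $s$ and $a$ but not $t$.}
\end{equation}

\textbf{Storing a multiflow.}
With dynamic trees~\cite{ST}, an integer flow with $M$ arcs, supplies and demands can be decomposed into $O(M)$ simple paths and cycles in $O(M\log M)$ time. The procedure lists the ends and the value of each path, but not its arcs. Replaying it with a second counter on each arc computes the arc vector of any given linear combination of these paths in the same time.

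A \emph{stored multiflow} consists of one flow from $C$ to $T\setminus C$ for each class $C$, a fixed decomposition of each, and weights $f_P$ on the resulting $O(mh)$ paths. We require these weights to be multiples of $h$. For each class $C$, let $\Phi^C$ be the integer flow in $D$ that sends $f_P/h$ units along every path $P$ with exactly one end in $C$, starting from that end. The flows $\Phi^C$ together use at most $f_P$ units of each path $P$, and we call the unused part of $f$ the \emph{reserve}. All the $\Phi^C$ and $\rho_v$ can be computed in $\tilde O(m)$ time.

\textbf{Flow algorithms.}
We use two further results. Maximum flow with $M$ arcs and polynomially bounded integer capacities takes deterministic time $M^{1+o(1)}$~\cite{det}. The second result is the fully dynamic minimum-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg.

\begin{theorem}[\cite{CKLMP}]\label{thm:solver}
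There is a deterministic data structure with the following properties, for some $\kappa=M^{-o(1)}$ in $(0,1]$. It takes parameters $\sigma,\Gamma,\varepsilon>0$ and maintains a vector $F$, initially zero, on a digraph with at most $M$ vertices and arcs. Each arc has a length $L_e>0$ and a gradient $g_e$. All input numbers have polylogarithmically many bits. One may insert an arc, delete an arc, read $F_e$, or reset $(L_e,g_e)$. The operation \textsf{Step} has one of two outcomes.
\begin{enumerate}
\item It adds to $F$ a signed circulation $\Delta$ with $\langle g,\Delta\rangle=-\Gamma$ and $\sum_eL_e|\Delta_e|\le\Gamma/\sigma$. It then reports a set of arcs that includes every arc on which $F_e$ has moved by more than $\varepsilon/L_e$ since the arc was last reset or reported.
\item It certifies that $\langle g,\Delta\rangle\ge-(\sigma/\kappa)\sum_eL_e|\Delta_e|$ for every signed circulation $\Delta$.
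\end{enumerate}
Initialization takes $M^{1+o(1)}$ time. Each operation and each report takes amortized time $M^{o(1)}$, and $t$ steps report at most $M^{o(1)}t\Gamma/(\sigma\varepsilon)$ arcs.
\end{theorem}

\section{A Sparse Residual Linear Program}\label{sec:residual}
Fix a stored multiflow $f$. To improve it, we move the \emph{loose end} of a walk that starts at some terminal $a$. The loose end can advance through a node with slack. It can also take over the remainder of a path from $s$ to $t\ne a$, which leaves a loose end of $s$ that may retreat along that path. When loose ends of two different terminals meet, we gain a path.

\textbf{Key challenge.}
These moves do not form an ordinary flow network. If a path from $s$ is taken over in many places at once, only its first piece is still attached to $s$. Moreover, one light path may block a large amount of flow, and then it is better to discard the path and reuse its nodes. We account for both effects with auxiliary flows whose values serve as capacities for the main flow.

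\subsection{The linear program}
We cannot afford a copy of $D$ for each terminal. An \emph{ownership state} gives each terminal $s$ a set of nodes $O_s$, and gives some nodes $v$ an owner $\own(v)\in T$ with $v\in O_{\own(v)}$. Each terminal owns itself. In the algorithm, $O_s$ will be the set of nodes that $s$ has ever owned. Let $D_s$ be the subgraph of $D$ formed by the arcs $u^+v^-$ and $v^-v^+$, for all $u\in O_s$ and all neighbors $v$ of $u$.

The residual LP has three groups of variables.
\begin{enumerate}
\item For $C\in\cC$ and $s\in C$, the \emph{prefix flow} $p^{s,C}$ is a flow in $D_s$ from $s^+$. It may end anywhere, and $\pi^{s,C}(w)\ge0$ is the amount ending at $w$.
\item For $C\in\cC$, the \emph{discarded flow} $z^C$ is a flow in $D$ from $\{s^+:s\in C\}$ to $\{t^+:t\in T\setminus C\}$. The total value of these flows is $|z|$.
\item The \emph{main flow} is a source-to-sink flow in a network $N$. Besides its source and sink, $N$ has a vertex $(w,s)$ for each terminal $s$ and $w\in D_s$, and a vertex $(w,C)$ for each class $C$ and $w\in D$. Its arcs are as follows.
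\end{enumerate}
\begin{center}
\begin{tabular}{lll}
\toprule
Variable & Arc & Range\\
\midrule
 & source $\to(s^+,s)$ & $s\in T$\\
$y^s(\alpha)$ & $(w,s)\to(w',s)$ & $\alpha=ww'\in D_s$\\
$r^s(\alpha)$ & $(w',s)\to(w,s)$ & $\alpha=ww'\in D_s$\\
$r^C(\alpha)$ & $(w',C)\to(w,C)$ & $\alpha=ww'\in D$\\
$\inn^{s,C}(w)$ & $(w,s)\to(w,C)$ & $s\in C$, $w\in D_s$\\
$\out^{s,C}(w)$ & $(w,C)\to(w,s)$ & $s\in C$, $w\in D_s$\\
$\delta^s(v)$ & $(v^+,s)\to$ sink & $v^+\in D_s$\\
\bottomrule
\end{tabular}
\end{center}
The arcs in the last row are \emph{deposit arcs}, and $|\delta|$ is their total flow. The position $(v^+,s)$ is \emph{open} if $s$ is not the owner of $v$. The three groups are coupled by
\begin{align}
r^C(\alpha)+z^C(\alpha)+\textstyle\sum_sp^{s,C}(\alpha)&\le\Phi^C(\alpha),\tag{R1}\\
r^s(\alpha)&\le\textstyle\sum_Cp^{s,C}(\alpha),\tag{R2}\\
\out^{s,C}(w)&\le\pi^{s,C}(w),\tag{R3}\\
\textstyle\sum_sy^s(v^-v^+)&\le\rho_v+\textstyle\sum_Cz^C(v^-v^+)\qquad(v\text{ finite}).\tag{R4}
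\end{align}
Sums range over the variables that exist. The system has size $O(h(m+\sum_s|D_s|))$.

\subsection{Augmenting the multiflow}
Let $S_v=\sum_s\delta^s(v)$. The number of new paths that the deposits provide is
\[
\gain(\delta)=\sum_{t\in T}\sum_{s\ne t}\delta^s(t)+\sum_{v\notin T}\min\Big\{\lfloor S_v/2\rfloor,\ S_v-\max_s\delta^s(v)\Big\}.
\]

\begin{lemma}\label{lem:augment}
If (R1)--(R4) has an integer solution with discarded flows $z$ and deposits $\delta$, then there is a multiflow of value at least $|f|-|z|+\gain(\delta)$. A stored multiflow whose value is smaller by only $O(mh^2)$ can be computed in time nearly linear in the size of the system.
\end{lemma}
\begin{proof}
Define
\[
\chi^s=\sum_Cp^{s,C}-r^s+y^s,\qquad
\tilde\Phi^C=\Phi^C-z^C-r^C-\sum_sp^{s,C},\qquad
\eta^{s,C}=\pi^{s,C}-\out^{s,C}+\inn^{s,C}.
\]
These are nonnegative by (R2), (R1) and (R3). By (R4), the flows $\chi^s$ and $\tilde\Phi^C$, together with the reserve, respect all node capacities.

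Conservation at the vertices $(w,s)$ shows that $\chi^s$ is a flow from $s^+$ that delivers $\sum_C\eta^{s,C}(w)$ units to each $w$, and a further $\delta^s(v)$ units to each $v^+$. Conservation at the vertices $(w,C)$ gives $\ex(r^C)=\sum_s(\inn^{s,C}-\out^{s,C})$. Hence
\[
\ex(\tilde\Phi^C)=e^C-\sum_s\eta^{s,C},
\]
where $e^C$ is supported on $\{t^+:t\in T\}$ and its entries for $t\notin C$ sum to $|\Phi^C|-|z^C|$.

Decompose $\tilde\Phi^C$ into paths, possibly of length zero. The supplies are the numbers $\eta^{s,C}(w)$ and the negative part of $e^C$, and the demands are the positive part of $e^C$. At least $|\Phi^C|-|z^C|$ units end at a terminal outside $C$ and start either at a terminal in $C$ or at a supply $\eta^{s,C}(w)$. In the latter case, prepend one of the units that $\chi^s$ delivers to $w$. Since $s\in C$, the resulting walk joins distinct terminals. With the reserve, this gives at least $|f|-|z|$ units.

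The deposited units are still unused. A unit deposited by $s$ at a terminal $t\ne s$ already joins distinct terminals. At a nonterminal $v$, we can form $\min\{\lfloor S_v/2\rfloor,S_v-\max_s\delta^s(v)\}$ disjoint pairs of units from different terminals, and join the two walks of each pair at $v$. Shortening walks to paths proves the first claim.

Each new walk consists of at most two paths from the decompositions, one of them possibly reversed. Matching these paths greedily needs only their ends and values, and produces a linear number of weighted walks. Assign each walk, including those of the reserve, to a class that contains its start but not its end. Compute the total flow of each class by replaying the decompositions. Finally, decompose these $h$ flows and round each of the $O(mh)$ path weights down to a multiple of $h$.
\end{proof}

\subsection{The LP rounding argument}
Let $K\ge1$. Consider maximizing $|\delta|-K|z|$ subject to (R1)--(R4), with deposits allowed only at open positions. A dual solution consists of nonnegative multipliers $\lambda^C(\alpha)$, $\nu^s(\alpha)$, $\beta^{s,C}(w)$ and $\ell_v$ for (R1), (R2), (R3) and (R4). Set $\ell_v=0$ for infinite $v$. In $N$, give the arcs $r^C(\alpha)$, $r^s(\alpha)$, $\out^{s,C}(w)$ and $y^s(v^-v^+)$ these respective lengths, and give all other arcs length zero. Dual feasibility, applied to a single path of each of the three kinds of flow, implies the following.
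\begin{itemize}
\item[(D1)] Every open position is at distance at least $1$ from the source of $N$.
\item[(D2)] If $s\in C$ and $Q$ is a simple path in $D_s$ from $s^+$ to $w$, then $\nu^s(Q)+\beta^{s,C}(w)\le\lambda^C(Q)$.
\item[(D3)] If $P$ is a $T$-path from $C$ to $T\setminus C$, then $\ell(P)\le K+\lambda^C(P)$.
\end{itemize}
The dual objective is $Z=\sum_{v\text{ finite}}\rho_v\ell_v+\sum_C\langle\lambda^C,\Phi^C\rangle$.

Let $d(w,s)$ be the distance from the source to $(w,s)$, taken to be $\infty$ if this vertex does not exist. Put $d(v)=d(v^+,\own(v))$, and $d(v)=\infty$ if $v$ has no owner. Choose $\tau$ uniformly from $[0,\frac12)$, and say that $v$ is \emph{inside} if $d(v)\le\tau$. If $v$ is inside, let $A(v)=\emptyset$. Otherwise let $A(v)$ be the set of owners of its inside neighbors. Define
\begin{equation}\label{eq:x}
x_v=\tfrac12\min\{2,|A(v)|\}.
\end{equation}

\begin{theorem}\label{thm:round}
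For every ownership state and all multipliers satisfying (D1)--(D3), the vector $x$ is feasible for $\lpmc$, and $\mathbb E[c(x)]\le|f|+6hKZ$.
\end{theorem}
\begin{proof}
Call $v$ \emph{close} if $d(v)<1$. By (D1), $d(v^+,a)<1$ implies $\own(v)=a$. If $u$ has owner $a$ and $v$ is adjacent to $u$, then
\begin{equation}\label{eq:step}
d(v^-,a)\le d(u)\qquad\text{and}\qquad d(v^+,a)\le d(u)+\ell_v.
\end{equation}
Since every edge has an infinite end, it follows that \emph{adjacent close nodes have the same owner}. It also follows that an infinite neighbor of an inside node is inside, so $x$ vanishes on infinite nodes.

Terminals are inside and own themselves. A $T$-path from $s$ to $t$ therefore contains a node that is not inside. The first such node has $s\in A(v)$ and the last has $t\in A(v)$. Whether or not they coincide, $x(P)\ge1$. Thus $x$ is feasible.

Next we show that
\begin{equation}\label{eq:node}
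\mathbb E[x_v]\le2\ell_v.
\end{equation}
This is trivial if $\ell_v\ge\frac12$. Otherwise let $u$ be a neighbor of $v$ minimizing $d(u)$. If $x_v>0$, then $d(u)\le\tau<d(v)$, and \eqref{eq:step} gives $d(v)\le d(u)+\ell_v$. So $\tau$ must lie in a fixed interval of length $\ell_v$.

Now let $P=(v_0,\dots,v_q)$ be a path of $f$, with $v_0=s$ and $v_q=t$. Let $\lambda(P)$ be the sum of $\lambda^C(P)$ over the classes $C$ containing exactly one end of $P$, with $P$ oriented away from that end. Then $\sum_C\langle\lambda^C,\Phi^C\rangle=\frac1h\sum_Pf_P\lambda(P)$. By \eqref{eq:gap} and \eqref{eq:node}, it suffices to prove
\begin{equation}\label{eq:path}
\mathbb E[x(P)]\le1+6K\lambda(P).
\end{equation}
If $\lambda(P)\ge\frac12$, then \eqref{eq:node} and (D3) give $\mathbb E[x(P)]\le2K+2\lambda(P)\le6K\lambda(P)$. Assume from now on that $\lambda(P)<\frac12$.

\emph{Claim. If $a\ne t$ and $d(v_i^-,a)<\frac12$, then each $v_j$ with $j<i$ is owned by $s$ and satisfies $d(v_j)\le d(v_i^-,a)+\lambda(P)$.}

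Use \eqref{eq:sep} to choose a class $C$ containing $s$ and $a$ but not $t$. We induct on $j$, the case $j=0$ being clear. Since $s$ owns $v_0,\dots,v_{j-1}$, the initial segment $Q$ of $P$ ending at $v_j^+$ lies in $D_s$. From $(v_i^-,a)$, move to $(v_i^-,C)$, go backward along $P$ to $(v_j^+,C)$, and move to $(v_j^+,s)$. By (D2), the last move costs at most $\lambda^C(Q)$. Hence $d(v_j^+,s)\le d(v_i^-,a)+\lambda^C(P)<1$, which proves the claim. The claim also holds with the ends of $P$ exchanged.

\emph{Contribution of $s$ and $t$.} Let $n_s\ge1$ be the number of nodes $v\in P$ with $s\in A(v)$, and define $n_t$ likewise. Let $i\ge1$ be the largest index with $d(v_i^-,s)<\frac12$. By the claim, the initial segment $Q$ of $P$ ending at $v_i^-$ lies in $D_s$. So (D2) gives $\nu^s(Q)\le\lambda(P)$.

If $s\in A(v_j)$, then $d(v_j^-,s)\le\tau<d(v_j^+,s)$, and in particular $j\le i$. Between any two such nodes, $Q$ therefore has an arc $ww'$ with $d(w',s)\le\tau<d(w,s)$. The arc $r^s(ww')$ shows that $d(w,s)\le d(w',s)+\nu^s(ww')$, so this event has probability at most $2\nu^s(ww')$. Thus $\mathbb E[n_s]\le1+2\lambda(P)$, and the same bound holds for $n_t$.

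\emph{Contribution of other terminals.} Call a node of $P$ \emph{exposed} if it has a neighbor $u$ with $d(u)<\frac12$ and $\own(u)\notin\{s,t\}$. If no node is exposed, then $x(P)\le(n_s+n_t)/2$ and we are done. Otherwise let $\tau_0$ be the least such $d(u)$, attained at a neighbor of $v_i$. By the claim in both directions, every other node $v$ of $P$ is owned by $s$ or $t$ and has $d(v)\le\tau_0+\lambda(P)<1$. Since adjacent close nodes have the same owner, $v_i$ is the only exposed node.

If $\tau<\tau_0$, we again have $x(P)\le(n_s+n_t)/2$. If $\tau\ge\tau_0+\lambda(P)$, then all nodes of $P$ other than $v_i$ are inside, so $x(P)\le1\le(n_s+n_t)/2$. The remaining values of $\tau$ have probability at most $2\lambda(P)$, and for them $x(P)\le(n_s+n_t)/2+1$. Altogether $\mathbb E[x(P)]\le1+4\lambda(P)$, which proves \eqref{eq:path}.
\end{proof}

\begin{corollary}\label{cor:witness}
Suppose $0<\gamma\le\gap(f)/(6hK)$. In every ownership state, (R1)--(R4) has a solution that deposits only at open positions, has $|\delta|=\gamma$ and $K|z|\le\gamma$, and has every variable at most $W$.
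\end{corollary}
\begin{proof}
By Theorem~\ref{thm:round}, every dual solution has $Z\ge\gamma$. By LP duality, some solution has $|\delta|-K|z|\ge\gamma$. Scale it down until $|\delta|=\gamma$, and remove all cycles from the main flow. Both operations preserve (R1)--(R4), and the main variables are now at most $\gamma$. By (R1), each auxiliary flow sends at most $|f|$ units into or out of any vertex along arcs of $D$. The part of $p^{s,C}$ that starts and ends at $s^+$ without using an arc can be reduced to at most $\gamma$. All variables are then at most $|f|+\gamma\le\OPT\le W$.
\end{proof}

\section{A Fast Algorithm for the Residual Linear Program}\label{sec:solve}
From now on let $K=2^{18}$, unless stated otherwise. This section proves the following theorem.

\begin{theorem}\label{thm:roundalg}
Given a stored multiflow $f$ and an integer $\gamma\in[m^9,2W]$, in $m^{1+o(1)}$ time we can either conclude that $\gap(f)<6hK\gamma$, or compute a stored multiflow of value at least $|f|+2^{-19}\gamma$.
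\end{theorem}

\subsection{Reduction to a circulation with paired arcs}
Let $\Lambda=(mW)^{10}$. Let $M=O(mh\log\Lambda)\le m^2$ be an upper bound on the number of vertices and arcs ever created below; Lemma~\ref{lem:grow} verifies this bound. Add to (R1)--(R4) the constraints
\begin{equation}
\gamma\le|\delta|,\qquad K|z|\le\gamma,\qquad\text{(sum of all variables)}\le MW.\tag{R5}
\end{equation}
Represent the supplies and demands of every flow by arcs from and to a single root. The variables are then the arc values of one circulation. Add a loop with value $\zeta$, and multiply each constant term in (R1)--(R5) by $\zeta$. Every constraint now compares two sums of variables with positive integer coefficients at most $MW$.

We turn this system into a digraph $H$ whose arcs $e$ have multipliers $a_e\ge1$.
\begin{enumerate}
\item Subdivide the arc of each variable into copies. There is one \emph{marker} copy with multiplier $1$. There is also one copy for each occurrence of the variable in a constraint, and its multiplier is the coefficient of that occurrence.
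\item For each constraint, add two new vertices. Join them by a forward arc for each term on the left and a backward arc for each term on the right. These arcs have multiplier $1$.
\item For each term on the left, form the ordered pair (its copy, its forward arc). For each term on the right, form the ordered pair (its backward arc, its copy).
\end{enumerate}
The pairs are disjoint. Call a circulation $u$ in $H$ \emph{admissible} if $a_eu_e\le a_{e'}u_{e'}$ for every pair $(e,e')$. Each solution of (R1)--(R5) extends to a nonzero admissible circulation with $\zeta=1$: give each forward arc the value of its term, and distribute the total among the backward arcs without exceeding their terms.

\subsection{The growth algorithm}
We maintain a signed circulation $F$ in $H$, starting from zero, and write $X_e=1+a_eF_e$. Let $R=2M+M\ln(2\Lambda)$ and $b=\lceil\log_2R\rceil\ge12$. The potential is
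\[
\Psi=\sum_e\Big(\frac1{X_e}-\ln X_e\Big)+\sum_{\text{pairs }(e,e')}\Big(\frac{X_e}{2X_{e'}}\Big)^b.
\]
It rewards growth and penalizes violated pairs. Let $\omega_e$ be the term of the pair containing $e$, or zero if $e$ is unpaired. Define
\begin{equation}\label{eq:grad}
g_e=\frac{\partial\Psi}{\partial F_e}=\frac{a_e}{X_e}\Big(-1-\frac1{X_e}\pm b\omega_e\Big),\qquad
L_e=\frac{a_e}{X_e}\Big(1+\frac1{X_e}+b\omega_e\Big),
\end{equation}
with the plus sign for the first arc of a pair. The next lemma shows that adding an admissible circulation is a good descent direction at every point.

\begin{lemma}\label{lem:ratio}
For every positive vector $X$ and admissible circulation $u$, we have $\langle g,u\rangle\le-\frac15\sum_eL_eu_e$.
\end{lemma}
\begin{proof}
An unpaired arc has $g_e=-L_e$. Consider a pair $(e,e')$. If $X_e\le\frac32X_{e'}$, then $b\omega_e\le b(3/4)^b\le\frac12$, so both arcs have $g\le-L/3$. Otherwise put $\xi=a_eu_e/X_e$ and $\xi'=a_{e'}u_{e'}/X_{e'}$. Admissibility gives $\xi\le\frac23\xi'$, and so
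\[
b\omega_e(\xi-\xi')\le-\tfrac15\,b\omega_e(\xi+\xi').
\]
The other terms in \eqref{eq:grad} appear in $g$ and $L$ with opposite signs. Summing proves the lemma.
\end{proof}

Algorithm~\ref{alg:grow} uses Theorem~\ref{thm:solver} with $\sigma=\kappa/6$, $\varepsilon=\sigma/(100b)$ and $\Gamma=\sigma\varepsilon$. It evaluates \eqref{eq:grad} at recorded values $\bar X$. To \emph{refresh} an arc is to set $\bar X=X$ on that arc and on its partner, if any, and to reset their lengths and gradients. New arcs start with $F_e=0$ and $\bar X_e=1$. To \emph{freeze} a deposit arc is to delete its marker from the data structure. A frozen arc keeps its flow, and still counts in $F$, $\Psi$ and $|\delta|$. A position may thus acquire several deposit arcs, and $\delta^s(v)$ denotes their total. As in~\cite{CKLPPS,CKLMP}, real numbers are kept to polylogarithmically many bits; the rounding errors are absorbed by the slack in our inequalities.

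\begin{algorithm}[t]
\caption{\textsf{Grow}}\label{alg:grow}
\begin{algorithmic}
\State \textbf{Input:} A stored multiflow $f$ and a target $\gamma$
\State \textbf{Output:} A signed circulation $F$ in $H$, or \emph{fail}
\State Set $O_s\gets\{s\}$ for all $s\in T$; leave each $v\notin T$ unowned and set $\theta_v\gets1$
\State Build $H$, with one deposit arc at each open position
\While{$\bar X_e<\Lambda$ for all $e$}
  \State Call \textsf{Step}; if it returns a certificate, \Return \emph{fail}
  \State Refresh all reported arcs
  \For{each reported marker $e$ of a deposit arc, at position $(v^+,s)$, say}
    \If{$v\notin T$ and $F_e\ge\theta_v$}
      \State Freeze this deposit arc
      \State $\own(v)\gets s$, \ $O_s\gets O_s\cup\{v\}$, \ $\theta_v\gets2\theta_v$
      \State Extend $H$ by the non-deposit variables and the constraints of the enlarged $D_s$
      \State Add a deposit arc at each open position that has no unfrozen one
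    \EndIf
  \EndFor
\EndWhile
\State \Return $F$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grow}
Algorithm~\ref{alg:grow} runs in $m^{1+o(1)}$ time, and it fails only if $\gap(f)<6hK\gamma$. Throughout its execution $X$ is positive, and $X_e\le4X_{e'}$ for every pair $(e,e')$.
\end{lemma}
\begin{proof}
Suppose $\gap(f)\ge6hK\gamma$. Each open position always has an unfrozen deposit arc. Corollary~\ref{cor:witness} therefore gives a nonzero admissible circulation on the arcs currently in the data structure. By Lemma~\ref{lem:ratio} applied to $\bar X$, this circulation rules out a certificate, since $\sigma/\kappa=1/6<1/5$.

We next bound the progress of a step. We have $L_e\ge a_e/\bar X_e$. Before the step $|X_e/\bar X_e-1|\le\varepsilon$, and the step satisfies $\sum_eL_e|\Delta_e|\le\Gamma/\sigma=\varepsilon$. Hence
\begin{equation}\label{eq:stable}
|X_e/\bar X_e-1|\le2\varepsilon
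\end{equation}
along the whole segment from $F$ to $F+\Delta$. In particular, $0<X_e\le2\Lambda$ at all times.

Each partial derivative of $\Psi$ is a sum of at most three monomials in $X$. In each monomial, the absolute values of the exponents sum to at most $2b+1$. At $\bar X$, the absolute values of the monomials sum to $L_e$. By \eqref{eq:stable}, the true derivative on the segment differs from the recorded $g_e$ by at most $12b\varepsilon L_e\le\sigma L_e/2$. The step thus lowers $\Psi$ by at least $\Gamma-(\sigma/2)(\Gamma/\sigma)=\Gamma/2$.

A change of owner at $v$ doubles $\theta_v$ and requires $\theta_v\le2\Lambda$, so it happens $O(\log\Lambda)$ times. Each change adds $O(h\deg(v))$ vertices and arcs to $H$. This verifies the bound $M$.

A new arc or pair adds at most $1$ to $\Psi$, because both arcs of a pair are created together. All arcs and pairs, including the initial ones, therefore add at most $2M$. On the other hand, $\Psi\ge-M\ln(2\Lambda)$. So there are at most $2R/\Gamma=M^{1+o(1)}$ steps, and they report $M^{1+o(1)}$ arcs.

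The same bounds show that every $1/X_e$ and every $\omega_e$ is at most $R$. All lengths, inverse lengths and gradients are thus polynomially bounded, and Theorem~\ref{thm:solver} gives the runtime. Finally, $\omega_e\le R\le2^b$ gives $X_e\le4X_{e'}$.
\end{proof}

Deposits are useful only if they can be paired across terminals. The doubling rule guarantees this.

\begin{lemma}\label{lem:mixed}
Fix $v\notin T$ at the end of Algorithm~\ref{alg:grow}. Let $B_s$ be the sum of the positive parts of $F$ over the deposit arcs at $(v^+,s)$. Let $B=\sum_sB_s$ and $B^*=\max_sB_s$. Then $B-B^*\ge B/17-8$.
\end{lemma}
\begin{proof}
By \eqref{eq:stable}, an unfrozen deposit arc at $v$ never carries more than twice the current threshold. An arc frozen at threshold $\theta$ therefore carries between $\theta$ and $2\theta$. The frozen arcs at $v$ carry at most $2\theta_v$ in total, and each terminal has at most one unfrozen arc there. So $B^*\le4\theta_v$.

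If at most one arc was frozen at $v$, then $\theta_v\le2$ and $B^*\le8$. Otherwise the last two frozen arcs belong to different terminals, since an owner has no unfrozen arc. Each carries at least $\theta_v/4$. Thus $B-B^*\ge\theta_v/4\ge B^*/16$, which gives $B-B^*\ge B/17$.
\end{proof}

\subsection{Recovering a feasible solution}
\begin{proof}[Proof of Theorem~\ref{thm:roundalg}]
Run Algorithm~\ref{alg:grow}. By Lemma~\ref{lem:grow}, we may assume that it returns $F$. Then $F_e>-1$ on all arcs, and $a_eF_e\le4a_{e'}F_{e'}+3$ for all pairs. Apply this to the left terms of a constraint, then use conservation at its two vertices, and then apply it to the right terms. Every constraint satisfies
\begin{equation}\label{eq:approx}
\text{left side}\le16\cdot\text{right side}+12M.
\end{equation}

We claim that $\zeta\ge12M$. Otherwise \eqref{eq:approx} for the last constraint of (R5) bounds every variable by $O(M^2W)$. The pair inequalities then bound the backward arcs, and conservation bounds the forward arcs. This gives $X_e=O(M^4W^2)<\Lambda/2$ for all $e$, contrary to the stopping rule.

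Divide the prefix and discarded flows by $16\zeta$, and the main flow by $256\zeta$. All entries now exceed $-1/M$. By \eqref{eq:approx}, each of (R1)--(R4) is violated by at most $1$, and
\[
|\delta|\ge(\gamma-1)/2^{12},\qquad|z|\le\gamma/K+1.
\]
Since $17\cdot2^{12}<2^{17}$, Lemma~\ref{lem:mixed} shows that the positive parts of the deposits have gain at least $2^{-17}\gamma-O(M)$.

It remains to remove the additive errors. Let $u$ be a signed circulation with entries above $-1/M$, and let $j\ge1$ be an integer. There is an integer circulation $u'\ge0$ with
\begin{equation}\label{eq:trim}
u_e-4Mj\le u'_e\le\max\{0,u_e-j\}\qquad\text{for all }e.
\end{equation}
Indeed, decompose $u$ into cycles that agree with its signs. Discard the cycles that use a negative arc, which have total value at most $1$. For each arc in turn, remove $j+1$ units of the cycles through it, or all of them if fewer remain. Then round each entry up or down to obtain an integer circulation. Since the bounds \eqref{eq:trim} are feasible, one maximum flow computation finds such a $u'$.

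Apply this with $j=2$ to the prefix and discarded flows. The right sides of (R2)--(R4) decrease by at most $8M^2$ and become nonnegative, while those of (R1) do not change. Then apply it with $j=8M^2+2$ to the main flow. In each constraint, the positive parts of the old left terms summed to at most the old right side plus $2$. The new left side is either zero or smaller than that sum by at least $2$ for (R1), and by at least $8M^2+2$ for (R2)--(R4). So (R1)--(R4) now hold exactly.

The gain and $|z|$ have changed by $O(M^4)=O(m^8)$. Lemma~\ref{lem:augment} therefore increases the value by at least $2^{-17}\gamma-2^{-18}\gamma-O(m^8)\ge2^{-19}\gamma$.
\end{proof}

\section{An Exact Almost-Linear-Time Algorithm}\label{sec:exact}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $f=0$, and let $\gamma$ be the least power of two that is at least $W$. While $\gamma\ge m^9$, apply Theorem~\ref{thm:roundalg}. Replace $f$ if it is improved, and halve $\gamma$ otherwise. Whenever a value of $\gamma$ is first used, $\gap(f)<12hK\gamma$. Each value is therefore used $O(h)$ times. The loop takes $m^{1+o(1)}$ time and ends with
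\[
\gap(f)<12hKm^9<m^{10}.
\]
In the original units this is less than $1/m$.

We extract $x$ by a graph search. Let $\Theta=m^{13}$. Call an arc $\alpha$ of $D$ \emph{$C$-thick} if $\Phi^C(\alpha)\ge\Theta$. Call a node \emph{free} if it is infinite or has slack at least $\Theta$. For $s\in C$, say that $w$ is \emph{$(s,C)$-supported} if it can be reached from $s^+$ in $D_s$ along $C$-thick arcs. The following arcs of $N$ are \emph{usable}:
\begin{itemize}
\item all source arcs and all arcs $\inn^{s,C}(w)$;
\item all arcs $y^s(\alpha)$, except those with $\alpha=v^-v^+$ where $v$ is not free;
\item $r^C(\alpha)$ if $\alpha$ is $C$-thick, and $\out^{s,C}(w)$ if $w$ is $(s,C)$-supported;
\item $r^s(\alpha)$ if, for some $C\ni s$, the arc $\alpha$ is $C$-thick and its tail is $(s,C)$-supported.
\end{itemize}
Start from the state in which only terminals have owners, and search from the source along usable arcs. On reaching $(v^+,s)$ with $v$ unowned, make $s$ its owner and add $v$ to $O_s$. Each node gets at most one owner, so the network has size $O(mh)$. The supported, usable and reached sets only grow, so the search takes $\tilde O(m)$ time.

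Suppose the search reaches $(v^+,s)$ when $v$ has an owner $a\ne s$. Then $(v^+,a)$ is also reachable. Send $m^{10}$ units along a simple usable path to each of these two vertices, and deposit them there. For each use of an $\out$ arc or of a backward arc in a terminal's layer, add $m^{10}$ units of prefix flow along a thick path witnessing its usability, so that (R3) or (R2) holds. Take $z=0$. The left sides of (R1) and (R4) are $O(mh\cdot m^{10})\le\Theta$, and they are nonzero only on thick arcs and free nodes. This is an integer solution with gain at least $m^{10}$. By Lemma~\ref{lem:augment}, it contradicts $\gap(f)<m^{10}$. Hence no open position is reachable when the search ends.

In the final state, define multipliers as follows. Set $\ell_v=1$ if $v$ is not free, and $\lambda^C(\alpha)=2n$ if $\alpha$ is not $C$-thick. Set $\nu^s(\alpha)$ or $\beta^{s,C}(w)$ to $1$ if the corresponding arc is not usable. All other multipliers are zero.

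The usable arcs are exactly those of length zero, and all other lengths are at least $1$, so (D1) holds. In (D2), the left side is zero if $Q$ is entirely $C$-thick, and is at most $2n\le\lambda^C(Q)$ otherwise. Condition (D3) holds with $K=n$. The dual objective is $Z=O(hm^2\Theta)$.

For every $\tau$, the inside nodes are exactly the owned nodes. So \eqref{eq:x} defines a single vector $x$, computable in linear time. Theorem~\ref{thm:round}, applied with $K=n$, shows that $x$ is feasible and
\[
c(x)\le|f|+O(h^2m^{16})<\OPT+m^{17}/2.
\]
Both $c(x)$ and $\OPT$ are multiples of $m^{17}/2$. Therefore $x$ is optimal.
\end{proof}

\textbf{Hypergraphs and edge-colored clustering.}
For a hypergraph of size $\mu=\sum_e|e|$, apply Theorem~\ref{thm:main} to its incidence graph, with hyperedges as the finite nodes. This solves the relaxation for hypergraph multiway cut in $\mu^{1+o(1)}$ time. For \minecc{}, also add a terminal for each color, adjacent to the hyperedges of that color~\cite{AVB}. Every $T$-path then contains two overlapping hyperedges of different colors, and any two such hyperedges are the only finite nodes of some $T$-path. Thus $\lpmc$ is exactly the vertex cover relaxation solved in~\cite{HV}.

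The rounding of~\cite{GVY} applies directly to our output. Each node with $x_v=\frac12$ has a single terminal in $A(v)$. Delete all nodes with $x_v>0$, except for the half-valued nodes of the terminal for which these are heaviest. The result is a multiway cut of weight at most $(2-2/k)\OPT$.

\section{Conclusions}
We have shown that the half-integral relaxation of node-weighted and hypergraph multiway cut, and hence the value of a node-capacitated maximum multiflow, can be computed exactly in almost-linear time for any number of terminals. The result is theoretical: it uses the machinery behind almost-linear-time maximum flow, and we have not implemented it. The multiflow we return certifies that $x$ is optimal, but need not itself be optimal or half-integral. Finding a half-integral maximum multiflow in the same time remains open. Another open direction is to extend the method to the other half-integral relaxations in~\cite{IYY}.

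\end{document}
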